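# Exact Bounds for Transfer Learning under a Bounded Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on one task is often used on a related task for which there is no data. How much accuracy must be lost? We answer this in the worst case for binary classification with a class of finite VC dimension, when the two feature distributions are within a factor $\lambda$ of each other and the labeling functions differ by $\Delta$ on average. Dredze, Blitzer, Crammer and Pereira bound the excess target error of empirical risk minimization by $2(\lambda-1)+2\Delta$ plus a sampling term. We show that a learner that knows $\lambda$ and outputs a randomized classifier can replace $2(\lambda-1)$ by

$$\beta(\lambda)=\frac{\lambda-1}{2\lambda}\left(1+\frac{\lambda-1}{\big(2+\sqrt{1+\lambda^2}\big)^2}\right),$$

and that no smaller value is possible for all such classes and distributions. More generally, we give a necessary and sufficient condition for a set of additive or multiplicative bounds in $\lambda$ and $\Delta$ to hold for one learner that is not told which bound applies.

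## 1. Transfer without Target Data

A weather forecaster who moves to a neighboring city keeps her experience, but she hedges her first predictions. A learning system in her position has labeled data for a *source* task and none for the *target* task. It too should hedge, and we determine by how much.

Dredze et al. (2006) proved a generalization bound for this setting. Suppose the feature distributions are within a factor $\lambda$ and the labeling functions differ by $\Delta$ on average, under either distribution. Given $m$ source examples and a class of VC dimension $d$, the empirical risk minimizer (ERM) has, with probability $1-\delta$, excess target error at most

$$2(\lambda-1)+2\Delta+O\Big(\sqrt{(d\log(m/d)+\log(1/\delta))/m}\Big). \tag{1}$$

They consider, more generally, bounds of the form "$a$ times the best target error, plus $b$".

We find the optimal replacement for the first term of (1), over all learners (Theorem 1). The learner attaining it knows $\lambda$ and outputs a randomized classifier. We then characterize the sets of bounds of this form that one learner can satisfy on all classes of finite VC dimension (Theorem 2). The characterization also covers learners that know neither $\lambda$ nor $\Delta$.

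Later analyses replace $\lambda$ by quantities adapted to the hypothesis class (Ben-David et al., 2010; Mansour et al., 2009; Hanneke & Kpotufe, 2024). These can be much smaller for particular tasks. In the worst case over tasks within $\lambda$, however, we show that no analysis of ERM can give less than $1-1/\lambda$, whereas $\beta(\lambda)\le\frac{13}{24}(1-1/\lambda)$. Agarwal and Zhang (2022) minimize worst-case regret over a class of reweightings, with guarantees relative to the best such regret within the hypothesis class. Amortila et al. (2024) avoid error amplification in regression, assuming that some hypothesis is uniformly accurate.

The closest work is that of Blanc (2026). He shows that randomized classifiers improve the optimal error under several kinds of adversarial noise, that some of these classifiers can be obtained by post-processing calibrated predictors, and that different noise models can require different learners. We use all three ideas. His target concept belongs to the hypothesis class. Ours is arbitrary, which changes the answer even when $\lambda=1$: the optimal error in his label noise model is $\Delta$, while the optimal excess error here is $2\Delta/(1+2\Delta)$ for $\Delta\le1/2$.

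Section 2 describes the setting and Section 3 states the results. Section 4 builds a forecaster of the source label, and Section 5 turns it into a classifier. Section 6 proves the lower bound, and Section 7 computes the explicit constants.

## 2. Problem Setup

We keep the two email users of Dredze et al.: Jarvis is the source and Merrick is the target. The representation is fixed, so we work directly in its feature space $\mathcal Z$. Jarvis has a distribution $\mathcal D_J$ on $\mathcal Z$ and gives $z$ the label 1 with probability $f_J(z)$. Merrick has $\mathcal D_M$ and $f_M$. The class $\mathcal H$ consists of functions $\mathcal Z\to\{0,1\}$ and has VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions.

A learner receives $m\ge2$ i.i.d. labeled examples from Jarvis. It returns a randomized classifier $p:\mathcal Z\to[0,1]$, which predicts 1 with probability $p(z)$. We write

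$$\epsilon_M(p)=\mathrm E_{z\sim\mathcal D_M,\ y'\sim\mathrm{Ber}(f_M(z))}|p(z)-y'|,\qquad \mathrm{opt}_M=\inf_{h\in\mathcal H}\epsilon_M(h),$$

and define $\epsilon_J$ likewise.

The tasks are *within $\lambda$* if $w=d\mathcal D_M/d\mathcal D_J$ exists and takes values in $[1/\lambda,\lambda]$. This is equivalent to Definition 1 of Dredze et al. We measure the drift of the labeling function by

$$\Delta_c=\mathrm E_{\mathcal D_J}\big[c(w)\,|f_J-f_M|\big],$$

where $c(w)$ is $1$, $w$ or $\min\{1,w\}$. The first two choices give the drifts $\Delta_J$ and $\Delta_M$ under the two distributions, whose minimum appears in (1). The third gives $\Delta_\wedge\le\min\{\Delta_J,\Delta_M\}$. All three functions $c$ are positive, nondecreasing and concave.

Throughout, $\delta\in(0,1/2)$, and $C$ is a universal constant that may change from line to line.

## 3. Theoretical Analysis

### 3.1. The Optimal Additive Bound

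**Theorem 1.** *Let $\lambda\ge1$, and let $\beta(\lambda)$ be as in the abstract.*

*(a) There is a learner, depending on $\lambda$ and $\mathcal H$, such that for every pair of tasks within $\lambda$, with probability at least $1-\delta$,*

$$\epsilon_M(\hat p)\le \mathrm{opt}_M+\beta(\lambda)+2\Delta_\wedge+C\sqrt{\frac{d+\log(1/\delta)}{m}} .$$

*(b) If $0\le b<\beta(\lambda)$, there are $\gamma>0$ and a class of VC dimension at most 2 with the following property. For every $m$ and every learner, some pair of tasks within $\lambda$, with $f_J=f_M$, has $\Pr[\epsilon_M(\hat p)>\mathrm{opt}_M+b+\gamma]\ge\gamma$.*

The term $\beta(\lambda)$ is the price of the change in distribution. It is always below $1/2$. Since $(2+\sqrt{1+\lambda^2})^2\ge(\lambda+2)^2\ge12(\lambda-1)$, it is also at most $\frac{13}{24}(1-1/\lambda)$.

| $\lambda$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Bound (1): $2(\lambda-1)$ | .200 | 1 | 2 | 6 |
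| Best possible for ERM: $1-1/\lambda$ | .091 | .333 | .500 | .750 |
| Best possible for any learner: $\beta(\lambda)$ | .046 | .172 | .264 | .405 |

*Table 1. Worst-case excess target error without drift, omitting the sampling term.*

The drift term is no larger than in (1), and the learner need not know it. Its coefficient 2 cannot be lowered at $\lambda=1$ (Corollary 2). The sampling term has no $\log m$ factor and does not depend on $\lambda$.

### 3.2. All Attainable Bounds

**Definition 1.** *A* guarantee *is a tuple $\theta=(\lambda,c,\Delta,a,b)$ with $\lambda,a\ge1$ and $\Delta,b\ge0$. It* covers *the pairs of tasks that are within $\lambda$ and have $\Delta_c\le\Delta$. A set $\Theta$ of guarantees is* attainable *if every class of finite VC dimension has a learner such that, for each $\theta\in\Theta$ and $\gamma>0$,*

$$\sup_{\text{pairs covered by }\theta}\Pr\big[\epsilon_M(\hat p)>a\,\mathrm{opt}_M+b+\gamma\big]\to0\quad\text{as }m\to\infty .$$

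The learner may depend on $\Theta$, but it is not told which member applies. For example, a bound under the hypothesis $\min\{\Delta_J,\Delta_M\}\le\Delta$ is a set of two guarantees.

Attainability reduces to a game that involves neither $\mathcal H$ nor a sample. Imagine that each message carries a forecast $t$ of Jarvis's label $y$, and that a hypothesis's prediction $u$ says nothing more about $y$. The learner predicts by a *rule* $\pi:[0,1]\to[0,1]$ applied to $t$. An adversary reweights and relabels the messages.

**Definition 2.** *Let $\nu$ be a finitely supported distribution on $[0,1]$. A* $\theta$-shift *of $\nu$ is a joint law $S$ of $(t,u,y,w,y')$, with $u,y,y'\in\{0,1\}$ and $w\in\{1/\lambda,\lambda\}$, such that:*

- *$t\sim\nu$, and given $t$, the label $y$ is $\mathrm{Ber}(t)$ and independent of $u$;*
- *$\mathrm E\,w=1$ and $\mathrm E[c(w)1\{y'\ne y\}]\le\Delta$.*

*Its payoff is $L_S(\pi)=\mathrm E\big[w(|\pi(t)-y'|-a|u-y'|)\big]$. Let $V_\theta(\nu,\pi)=\max_S L_S(\pi)$.*

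**Theorem 2.** *A set $\Theta$ is attainable if and only if*

$$\text{every finitely supported }\nu\text{ has a rule }\pi\text{ with }V_\theta(\nu,\pi)\le b\text{ for all }\theta\in\Theta. \tag{$\star$}$$

*More precisely:*

*(a) If $(\star)$ holds, there is a learner such that for each pair of tasks, with probability at least $1-\delta$, every $\theta\in\Theta$ covering the pair satisfies*

$$\epsilon_M(\hat p)\le a\,\mathrm{opt}_M+b+Ca\lambda\sqrt{\frac{d+\log(m/\delta)}{m}} .$$

*The learner applies a nondecreasing rule to a forecaster that does not depend on $\Theta$.*

*(b) If $(\star)$ fails, there are $\gamma>0$, a finite $\Theta_0\subseteq\Theta$ and a class of finite VC dimension with the following property. For every $m$ and every learner, some pair covered by some $\theta\in\Theta_0$ has $\Pr[\epsilon_M(\hat p)>a\,\mathrm{opt}_M+b+\gamma]\ge\gamma$. If $|\Theta|=1$, the VC dimension is at most 2.*

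### 3.3. Consequences

For $\tau\in\mathbb R$ and $\rho\ge0$, define

$$G_{\tau,\rho}(t,p)=\max_{u\in\{0,1\}}\ \mathrm E_{y\sim\mathrm{Ber}(t)}\max_{\substack{w\in\{1/\lambda,\lambda\}\\ y'\in\{0,1\}}}\Big\{w\big(|p-y'|-a|u-y'|-\tau\big)-\rho\,c(w)1\{y'\neq y\}\Big\}.$$

When the parameters are known, the optimal bound is a convex minimization in two variables.

**Corollary 1.** *The least $b$ for which the single guarantee $(\lambda,c,\Delta,a,b)$ is attainable is*

$$B=\inf_{\tau\in\mathbb R,\ \rho\ge0}\Big\{\tau+\rho\Delta+\max_{t\in[0,1]}\min_{p\in[0,1]}G_{\tau,\rho}(t,p)\Big\}.$$

*It is attained with sampling term $Ca\lambda\sqrt{(d+\log(1/\delta))/m}$.*

**Corollary 2.** *If $\lambda=a=1$ and $\Delta\le1/2$, then $B=2\Delta/(1+2\Delta)$.*

The next result shows why the learner of Theorem 1 has to know $\lambda$. A learner that is consistent in the absence of shift cannot improve on the worst-case additive bound of ERM.

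**Corollary 3.** *Let $c(w)$ be $w$ or $\min\{1,w\}$. If an attainable set contains $(1,c,0,1,0)$ and $(\lambda,c,\Delta,1,b)$, then $b\ge\min\{1,\,1-1/\lambda+2\Delta\}$. ERM attains this value for all $\lambda$ and $\Delta$ at once.*

Multiplicative bounds can be improved without knowing $\lambda$, at an exactly computable cost when there is no shift.

**Corollary 4.** *Let $\kappa\in[1/2,1]$ and $A\ge1$. The drift-free guarantees $(\lambda,c,0,A+\kappa(\lambda^2-1),0)$, for all $\lambda\ge1$, form an attainable set if and only if $A\ge(1+\kappa)^2/(4\kappa)$.*

Taking $\kappa=1$ gives the familiar factor $\lambda^2$ of ERM. Taking $\kappa=1/2$ gives one learner with factor $\lambda^2/2+5/8$ for every $\lambda$.

## 4. Forecasting the Source Label

### 4.1. Related Work on Calibration

We need a forecast that behaves like the variable $t$ of Definition 2. This is a form of multicalibration (Hébert-Johnson et al., 2018). Post-processing one forecast for many purposes is the idea of omniprediction (Gopalan et al., 2022). Kim et al. (2022) apply multicalibration to shifts whose weights come from a prescribed class, whereas our weights are arbitrary bounded functions. The threshold tests of Section 5 are those of step calibration (Qiao & Zhao, 2025; Okoroafor et al., 2025), which Balakrishnan et al. (2025) achieve for VC classes at the square-root rate up to logarithmic factors.

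The lemma below combines known techniques to avoid a $d\log m$ term. These are the minimax forecaster (Cesa-Bianchi & Shamir, 2013), exponential weights over tests (Lee et al., 2022), and suffix averaging (Aden-Ali et al., 2023). Mathiasen et al. (2026) use such averaging for agnostic classification, and Zou (2026) combines it with the minimax forecaster.

### 4.2. The Forecaster

Let $\Gamma=\{0,1/m,\dots,1\}$. A *forecaster* assigns to each $z$ a distribution on $\Gamma$. We write $T$ for a draw from it, independent of everything else given $z$.

**Lemma 1.** *Let $\mathcal F$ be a finite set of tests $g:\Gamma\times\{0,1\}\to[-1,1]$. From $m$ source examples one can learn a forecaster such that for each fixed $h\in\mathcal H$, with probability at least $1-\delta$,*

$$\max_{g\in\mathcal F}\mathrm E\big[(y-T)\,g(T,h(z))\big]\le C\sqrt{\frac{d+\log(|\mathcal F|/\delta)}{m}},$$

*where $(z,y)$ is a fresh source example.*

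**Proof.** Extend each $g(T,\cdot)$ affinely to $[0,1]$.

*Step 1: known points, labels revealed in order.* Fix $z_1,\dots,z_n$. In round $i$ we choose a distribution $\alpha_i$ on $\Gamma$ and then see $y_i$. Put

$$r_i^g(u)=\mathrm E_{T\sim\alpha_i}[(y_i-T)g(T,u)],\qquad x_i^g=\tfrac12\big(r_i^g(1)-r_i^g(0)\big)\in[-1,1].$$

With independent uniform signs $\sigma_j$, define

$$\Phi_i^g(x)=\mathrm E_\sigma\max_{h\in\mathcal H}\Big[\sum_{j<i}x_j^gh(z_j)+x\,h(z_i)+\sum_{j>i}\sigma_jh(z_j)\Big].$$

This function is known before round $i$, and it is convex, nondecreasing and 1-Lipschitz. Hence $q_i^g=\frac12(\Phi_i^g(1)-\Phi_i^g(-1))$ lies in $[0,1]$, and

$$\Phi_i^g(x_i^g)\le\tfrac12\big(\Phi_i^g(1)+\Phi_i^g(-1)\big)+q_i^gx_i^g .$$

The first term on the right equals $\Phi_{i-1}^g(x_{i-1}^g)$ when $i>1$. When $i=1$ it equals $R=\mathrm E_\sigma\max_h\sum_j\sigma_jh(z_j)$, which is at most $C\sqrt{dn}$ by chaining and the packing bound of Haussler (1995). Summing over $i$ gives, for every $h$,

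$$\sum_i r_i^g(h(z_i))\le\sum_i r_i^g(q_i^g)+2R .$$

Run exponential weights on $\mathcal F$ with gains $r_i^g(q_i^g)\in[-1,1]$, and call the weights $\mu_i$. Its regret is at most $\sqrt{2n\ln|\mathcal F|}$ (Cesa-Bianchi & Lugosi, 2006).

Let $F_i(T)=\sum_g\mu_i(g)g(T,q_i^g)$. For each $\eta\in[0,1]$, the nearest grid point $T$ has $(\eta-T)F_i(T)\le1/m$. By the minimax theorem we can therefore choose $\alpha_i$ with $\mathrm E_{\alpha_i}[(y-T)F_i(T)]\le1/m$ for both values of $y$. The weighted gain in each round is then at most $1/m$. So for all $g$, $h$ and label sequences,

$$\frac1n\sum_i r_i^g(h(z_i))\le\gamma_n:=\frac1m+C\sqrt{\frac{d+\log|\mathcal F|}{n}}. \tag{2}$$

*Step 2: leave one out.* Given a list $E$ of $n-1$ labeled examples and a point $z$, put the $n$ items in uniformly random order and run Step 1 until the round of $z$. Let $A(E,z)$ be the distribution used in that round, averaged over orders. It is symmetric in $E$ and does not use the label of $z$.

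Now take any $n$ labeled examples and average (2) over their orders. Since $r_i^g$ is linear in $\alpha_i$, (2) continues to hold when each $\alpha_i$ is replaced by $A$ applied to the other examples and $z_i$.

*Step 3: averaging.* Let $E_n$ be the first $n$ training examples. Output the average of $A(E_{n-1},\cdot)$ over $m/2<n\le m$. Fix $g$ and $h$, and let

$$X_n=\mathrm E_{T\sim A(E_{n-1},z_n)}\big[(y_n-T)g(T,h(z_n))\big]\in[-1,1].$$

The quantity to be bounded is the average of $\mathrm E[X_n\mid E_{n-1}]$. By Azuma's inequality, it exceeds the average of the $X_n$ by at most $C\sqrt{\log(|\mathcal F|/\delta)/m}$, except with probability $\delta/(2|\mathcal F|)$.

Let $\mathcal B_n$ be generated by the unordered sample $E_n$ and the examples numbered $n+1,\dots,m$. Then $\mathcal B_n\subseteq\mathcal B_{n-1}$, and $X_n$ is $\mathcal B_{n-1}$-measurable. Exchangeability and Step 2 give $\mathrm E[X_n\mid\mathcal B_n]\le\gamma_n$. Azuma's inequality in reverse order bounds the average of the $X_n$ by the average of the $\gamma_n$ plus the same deviation, with the same failure probability. A union bound over $g$ completes the proof. ∎

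## 5. Rule Design

### 5.1. Duality

Fix $\theta$, $\tau\in\mathbb R$ and $\rho\ge0$, and write $G=G_{\tau,\rho}$. With maxima over $w\in\{1/\lambda,\lambda\}$, let

$$W_0(x)=\max_w\,w(x-\tau),\qquad W_1(x)=\max_w\,[w(x-\tau)-\rho c(w)],$$

$$\psi_0(s)=\max\{W_0(s),W_1(1-a-s)\},\qquad\psi_1(s)=\psi_0(1-a-s).$$

For $s=p-au$, the quantity $|p-y'|-a|u-y'|$ equals $s$ if $y'=0$ and $1-a-s$ if $y'=1$. So the inner maximum in the definition of $G$ is $\psi_y(p-au)$. Setting $\chi=\psi_1-\psi_0$ and $\Psi(t,s)=\psi_0(s)+t\chi(s)$, we have

$$G(t,p)=\max_u\Psi(t,p-au),\qquad G(1-t,1-p)=G(t,p).$$

The value $V_\theta(\nu,\pi)$ is that of a bounded linear program. The program is feasible: take $y'=y$ and an independent $w$ of mean one. Give multipliers $\tau$ and $\rho$ to the last two constraints of Definition 2. The Lagrangian is maximized by choosing $u$ from $t$, and then $(w,y')$ from $(t,u,y)$. Linear programming duality therefore gives

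$$V_\theta(\nu,\pi)=\min_{\tau\in\mathbb R,\ \rho\ge0}\big\{\tau+\rho\Delta+\mathrm E_{t\sim\nu}G(t,\pi(t))\big\}. \tag{3}$$

The same expression controls the error on real tasks.

**Lemma 2.** *For any tasks within $\lambda$, any forecaster, any rule $\pi$ and any $h\in\mathcal H$, the classifier $\hat p(z)=\mathrm E[\pi(T)\mid z]$ satisfies*

$$\epsilon_M(\hat p)-a\,\epsilon_M(h)\le\tau+\rho\Delta_c+\mathrm E\,G(T,\pi(T))+\mathrm E\big[(y-T)\,\chi(\pi(T)-ah(z))\big],$$

*with expectations under the source.*

**Proof.** Draw $z\sim\mathcal D_J$, and couple the two labels so that $\Pr[y\ne y'\mid z]=|f_J(z)-f_M(z)|$. Since $\mathrm E\,w=1$, the left side equals

$$\tau+\rho\Delta_c+\mathrm E\Big[w\big(|\pi(T)-y'|-a|h(z)-y'|-\tau\big)-\rho c(w)1\{y'\ne y\}\Big].$$

The bracket is convex in $w$, so its maximum over $[1/\lambda,\lambda]$ is at an endpoint. It is thus at most $\psi_y(s)=\Psi(T,s)+(y-T)\chi(s)$, where $s=\pi(T)-ah(z)$. Finally, $\Psi(T,s)\le G(T,\pi(T))$. ∎

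### 5.2. Monotone Rules Suffice

In Theorem 2 the rule is chosen after the forecaster has been trained. The next lemma lets us prepare for every rule with only $O(m)$ tests.

**Lemma 3.** *(a) The functions $\psi_0,\psi_1$ are convex and $\lambda$-Lipschitz. The function $\chi$ is nonincreasing, $|\chi|\le\rho c(\lambda)$, and $|\chi|\le2a\lambda$ on $[-a,1]$.*

*(b) For every $\nu$ and $\pi$ there is a nondecreasing rule $\bar\pi$ with $V_\theta(\nu,\bar\pi)\le V_\theta(\nu,\pi)$ for all $\theta$ simultaneously.*

**Proof.** (a) Each $\psi_y$ is a maximum of affine functions with slopes at most $\lambda$ in absolute value. Changing $y$ changes each of these functions by at most $\rho c(\lambda)$.

Both $W_0$ and $W_1$ are increasing, and $W_1\le W_0$. Each has slope $1/\lambda$ followed by slope $\lambda$. Since $c$ is nondecreasing, $W_1$ changes slope no earlier than $W_0$, so $W_1-W_0$ is nonincreasing. For $s\ge(1-a)/2$ we have $\psi_0(s)=W_0(s)$, and hence

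$$\chi(s)=\max\{W_0(1-a-s)-W_0(s),\ W_1(s)-W_0(s)\}.$$

This is nonincreasing. The identity $\chi(1-a-s)=-\chi(s)$ extends monotonicity to all $s$. It also shows that the $2\lambda$-Lipschitz function $\chi$ vanishes at the midpoint of $[-a,1]$, which gives the last bound.

(b) By (a), whenever $t\le t'$ and $s\le s'$,

$$\Psi(t,s)+\Psi(t',s')\le\Psi(t,s')+\Psi(t',s). \tag{4}$$

We claim that for $t\le t'$ and $p\le p'$,

$$G(t,p)+G(t',p')\le G(t,p')+G(t',p). \tag{5}$$

Let $u$ and $u'$ attain the two maxima on the left. If $u\ge u'$, apply (4) with $s=p-au$ and $s'=p'-au'$. Otherwise $u=0$ and $u'=1$. Convexity of $\Psi(t',\cdot)$ and (4) then give

$$\Psi(t',p'-a)-\Psi(t',p-a)\le\Psi(t',p')-\Psi(t',p)\le\Psi(t,p')-\Psi(t,p),$$

and rearranging proves (5).

Now pool adjacent violators. Start with each support point of $\nu$ as its own block. Suppose a block has value $p$ and the next block has a smaller value. Merge them, and give the merged block the $\nu$-weighted mean value $\bar p$.

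Let $t_0$ lie between the two blocks. By (5), at each point $t$ of either block, the change in $G(t,\cdot)$ is at most the corresponding change in $G(t_0,\cdot)$. The $\nu$-weighted sum of the latter changes is nonpositive, because $G(t_0,\cdot)$ is convex. So merging does not increase $\mathrm E_\nu G(t,\pi(t))$, for any $\theta,\tau,\rho$.

After finitely many merges the rule is nondecreasing on the support. Extend it monotonically to $[0,1]$ and apply (3). ∎

### 5.3. Proof of Theorem 2(a)

Splitting the sample changes only $C$, so suppose we have $2m$ examples. On the first half, apply Lemma 1 with the $4(m+1)$ tests

$$g(T,u)=\pm1\{T\le r\}\,1\{u=j\},\qquad r\in\Gamma,\ j\in\{0,1\}.$$

Draw one forecast for each example in the second half, and let $\hat\nu$ be their empirical distribution. By $(\star)$ and Lemma 3(b), there is a nondecreasing $\pi$ with $V_\theta(\hat\nu,\pi)\le b$ for all $\theta\in\Theta$. Output $\hat p(z)=\mathrm E[\pi(T)\mid z]$.

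Fix $h$ with $\epsilon_M(h)\le\mathrm{opt}_M+1/m$, and let $\eta=C\sqrt{(d+\log(m/\delta))/m}$. With probability at least $1-\delta$, two things hold:

- The expectation in Lemma 1 is at most $\eta$ for every test.
- The distribution functions of $T$ and $\hat\nu$ differ by at most $\eta$ everywhere. This follows from the Dvoretzky–Kiefer–Wolfowitz bound $2e^{-2m\eta^2}$ on the failure probability (Massart, 1990).

Take any $\theta\in\Theta$ covering the pair, and let $\tau,\rho$ attain (3) at $(\hat\nu,\pi)$. By Lemma 3(a), $G$ is $2a\lambda$-Lipschitz in $t$ and $\lambda$-Lipschitz in $p$. Since $\pi$ is monotone, $t\mapsto G(t,\pi(t))$ has total variation at most $3a\lambda$. Summation by parts gives

$$\tau+\rho\Delta+\mathrm E\,G(T,\pi(T))\le b+3a\lambda\eta .$$

For each $u$, the function $t\mapsto\chi(\pi(t)-au)$ is monotone and bounded by $2a\lambda$. On $\Gamma$ it is therefore a linear combination of the indicators $1\{t\le r\}$, with total absolute coefficient at most $6a\lambda$. So the last term of Lemma 2 is at most $12a\lambda\eta$. Altogether,

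$$\epsilon_M(\hat p)\le a\,\mathrm{opt}_M+b+15a\lambda\eta+a/m.\qquad∎$$

## 6. Hard Pairs of Tasks

We now prove Theorem 2(b). As in the lower bounds of Ben-David and Urner (2012), the source labels are deterministic but vary on too fine a scale to be learned.

**Choosing the shifts.** Suppose $(\star)$ fails at $\nu$. Consider the closed sets $\{\pi:L_S(\pi)\le b\}$, over all $\theta\in\Theta$ and all $\theta$-shifts $S$. They have empty intersection in the compact cube $[0,1]^{\operatorname{supp}\nu}$. So there are finitely many pairs $(\theta_i,S_i)$, $i\le K$, and $\gamma\in(0,1)$ with

$$\max_i\big(L_{S_i}(\pi)-b_i\big)\ge3\gamma\quad\text{for every }\pi. \tag{6}$$

If $|\Theta|=1$, the minimax theorem lets us take $K=1$, because the shifts form a polytope and $L_S(\pi)$ is affine in each argument.

**The class.** Features are $z=(t,j,x_1,x_2,x_3)\in\operatorname{supp}\nu\times\mathbb N\times[0,1)^3$. Sums involving the $x$ coordinates are taken modulo 1. The hypotheses are

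$$h_{i,\phi}(z)=1\{x_1+\phi<S_i(u=1\mid t)\},\qquad i\le K,\ \phi\in[0,1).$$

As $\phi$ goes around the circle, each point changes its label at most twice. Thus $n$ points receive at most $2Kn$ labelings. The VC dimension is finite, and it is at most 2 when $K=1$.

**The tasks.** Take an integer $N\ge m/\gamma$. Under $\mathcal D_J$ the coordinates are independent, with $t\sim\nu$, the block index $j$ uniform on $\{1,\dots,N\}$, and the $x$ coordinates uniform. Given phases $\phi,\phi',\phi_1,\dots,\phi_N\in[0,1)$, set

$$f_J(z)=1\{x_2+\phi_j<t\}.$$

For each $i$, choose a map $Q_i(t,u,y,x)$ that, for uniform $x$, has the law of $(w,y')$ given $(t,u,y)$ under $S_i$. Define the target $M_i$ by

$$(w(z),f_{M_i}(z))=Q_i\big(t,\,h_{i,\phi}(z),\,f_J(z),\,x_3+\phi'\big),\qquad d\mathcal D_{M_i}=w\,d\mathcal D_J .$$

For every choice of phases, $(t,h_{i,\phi},f_J,w,f_{M_i})$ has law exactly $S_i$ under $\mathcal D_J$. Hence $\theta_i$ covers the pair, and $\mathrm{opt}_{M_i}\le\mathrm E_{S_i}[w|u-y'|]$.

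**The learner's error.** Draw the phases independently and uniformly. Let $z\sim\mathcal D_J$ be a fresh point, and let $U$ be the event that its block is absent from the sample. Then $U$ is independent of $t$, and $\Pr[U]\ge1-\gamma$. Put $\pi(t)=\mathrm E[\hat p(z)\mid t,U]$. This rule does not depend on $i$, because the source does not.

Condition on $U$, the point $z$, the sample and the learner's coins. The variables $x_1+\phi$, $x_2+\phi_j$ and $x_3+\phi'$ are still independent and uniform. So $(w(z),f_{M_i}(z))$ has the law of $(w,y')$ given $t$ under $S_i$. Therefore

$$\mathrm E\,\epsilon_{M_i}(\hat p)\ge(1-\gamma)\,\mathrm E_{S_i}[w|\pi(t)-y'|]\ge\mathrm E_{S_i}[w|\pi(t)-y'|]-\gamma .$$

By (6), for some $i$ and some fixed phases, $X=\epsilon_{M_i}(\hat p)-a_i\mathrm{opt}_{M_i}-b_i$ has mean at least $2\gamma$. Since $X\le1$, we get $\Pr[X>\gamma]\ge\gamma$.

This proves (b). Some index $i$ recurs for infinitely many $m$, so $\Theta$ is not attainable. Together with (a), this proves Theorem 2. ∎

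## 7. Computing the Bounds

Throughout this section $e=2t-1$. By the symmetry between the labels, it suffices to construct rules for $t\ge1/2$ and to set $\pi(t)=1-\pi(1-t)$ for $t<1/2$.

### 7.1. Proof of Theorem 1

Let

$$k=\lambda^2-1,\qquad\xi=\frac1{2+\sqrt{1+\lambda^2}},\qquad\tau=\tfrac12-\xi^2,\qquad v=\tfrac12k\xi^2 .$$

From $(1-2\xi)^2=(k+2)\xi^2$ we get $v=\frac12-2\xi+\xi^2$. Consequently

$$1-\tau-v=2\xi,\qquad 0\le v<\tau,\qquad(\lambda+1)\xi\le1,\qquad\beta(\lambda)=\tau+\frac{v-\tau}{\lambda}. \tag{7}$$

**Upper bound.** Take $a=1$, $c(w)=\min\{1,w\}$ and $\rho=2$. Then $\lambda W_0(x)+\tau=x+k(x-\tau)_+$.

We first check that relabeling never helps the adversary when $|x|\le1-v$, that is,

$$W_1(x)\le\frac{-x-\tau}{\lambda}\le W_0(-x).$$

The second inequality holds by definition. For the weight $1/\lambda$, the first inequality says $2x\le2$. For the weight $\lambda$, it says $2x+k(x-\tau)\le2\lambda$. This holds because $k(x-\tau)\le2k\xi\le2(\lambda-1)$ by (7).

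So for $p\in[v,1-v]$, the quantity $\lambda G(t,p)+\tau$ is the larger of

$$P_1(p)=e(1-p)+tk(1-p-\tau)_+,\qquad P_0(p)=-ep+(1-t)k(p-\tau)_+ .$$

At $t=1/2$ choose $\pi(t)=1/2$, so that both equal $v$. For $t>1/2$ choose $\pi(t)=\max\{p_1,p_2\}$, where

$$p_1=1-\frac ve,\qquad p_2=\frac12+\mu,\qquad\mu=\frac{e(1/2+v)}{e+tk}.$$

The values $p_1$ and $p_2$ solve, respectively,

$$e(1-p)=v\qquad\text{and}\qquad e(1-p)+tk(1-p-\tau)=v.$$

Both left sides decrease in $p$ and are at most $v$ at $p=1-v$. Hence $\pi(t)\in[1/2,1-v]$ and $P_1(\pi(t))\le v$.

Since $\pi(t)>\tau$, we have $P_0(\pi(t))=F(\pi(t))$, where $F(p)=-ep+(1-t)k(p-\tau)$. Substitution gives

$$F(p_1)=v-e\Big(1-\frac{(1-e)k\xi}{2e}\Big)^2\le v,\qquad F(p_2)=v-\mu e(k+2)\le v .$$

By (7), $\tau+G(t,\pi(t))\le\beta(\lambda)$ for every $t$.

Lemma 3(a) gives $|\chi|\le2$. Apply Lemma 1 with the single test $g(T,u)=\chi(\pi(T)-u)/2$ and a hypothesis $h$ within $1/m$ of $\mathrm{opt}_M$. Lemma 2 then yields part (a).

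**Lower bound.** We may assume $\lambda>1$. We build a shift with $y'=y$. Call an outcome *heavy* if $w=\lambda$. The constraint $\mathrm E\,w=1$ says that the heavy outcomes have probability $1/(\lambda+1)$. The distribution $\nu$ is supported on two points.

- At the first point, $t=1/2$, the prediction $u$ is uniform, and an outcome is heavy when $y=u$. The conditional probability of being heavy is $H_1=1/2$. For any value of $\pi(t)$, the conditional payoff times $\lambda$ is $k/4=v+k\tau H_1$.

- At the second point, $1-t=1/(2+k\xi)$, $\Pr[u=0\mid t]=\xi$, and an outcome is heavy when $y=u=0$. Then $H_2=\xi(1-t)$ and $e=kH_2$. For $\pi(t)=p$, the conditional payoff times $\lambda$ is
$$(1-\xi)e(1-p)-\xi ep+kH_2p=(1-\xi)e .$$
This equals $v+k\tau H_2$, because $e(1-\xi-\tau)=e(\xi+v)=v$.

Since $H_2\le\xi\le1/(\lambda+1)\le H_1$, some mixture $\nu$ of the two points has heavy probability exactly $1/(\lambda+1)$. Against every rule, this shift has payoff

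$$\frac1\lambda\Big(v+\frac{k\tau}{\lambda+1}\Big)=\beta(\lambda).$$

Theorem 2(b), with $\Delta=0$ and $a=1$, gives part (b). ∎

### 7.2. Proofs of the Corollaries

**Corollary 1.** By Theorem 2 and (3), the least attainable $b$ is

$$\sup_\nu\inf_{\tau,\rho}\Big\{\tau+\rho\Delta+\mathrm E_\nu\min_pG_{\tau,\rho}(t,p)\Big\},$$

which is at most $B$. The expression in braces is linear in $\nu$. It is continuous and convex in $(\tau,\rho)$, because $G$ is jointly convex in $(p,\tau,\rho)$.

Restrict $\nu$ to a finite grid and exchange the supremum and infimum by the minimax theorem. Since $G$ is $2a\lambda$-Lipschitz in $t$, uniformly in its other arguments, refining the grid gives equality with $B$.

For the rate, choose $(\tau,\rho)$ within $1/m$ of the infimum, and let $\pi(t)$ minimize $G(t,\cdot)$. Apply Lemmas 1 and 2 with the single test $\chi(\pi(T)-au)/(2a\lambda)$. ∎

**Corollary 2.** Let $\sigma=1/(1+2\Delta)$. Take $\tau=0$ and $\rho=2\sigma^2$, and put $v=(1-\sigma)^2$. Then $\rho\Delta+v=1-\sigma$, and

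$$G(t,p)=\max\{-ep,\ \ p-t\rho,\ \ e(1-p),\ \ 1-p-(1-t)\rho\}.$$

For $t\ge1/2$ choose $p=\min\{1,v+t\rho\}$. The first two entries are at most $v$, and so are the last two if $p=1$. Otherwise the third entry is $e\sigma(2(1-\sigma)-e\sigma)\le v$. The fourth is $1-v-\rho$, which is at most $v$ because $2(1-\sigma)^2+2\sigma^2\ge1$. Hence $B\le1-\sigma$.

Conversely, let $\nu$ be the point mass at $t=1/2+\Delta$, let $\Pr[u=1]=\sigma$, and put $y'=uy$. Then $\Pr[y'\ne y]=\Delta$ and $\Pr[y'=1]=1/2$. Every rule has error $1/2$, while $u$ has error $\sigma-1/2$. Hence $B\ge1-\sigma=2\Delta/(1+2\Delta)$. ∎

**Corollary 3.** Let $\nu$ be a point mass at some $t>1/2$ close to $1/2$, and let $\pi$ be given by $(\star)$. The first guarantee, applied with $u\equiv1$, forces $\pi(t)=1$.

For the second guarantee take $u\equiv0$. If $\lambda>1$, give weight $\lambda$ to an event of probability $1/(\lambda+1)$ inside $\{y=0\}$, and weight $1/\lambda$ elsewhere. Change the label on an event of probability $\min\{t,\lambda\Delta\}$ inside $\{y=1\}$. Since $c(1/\lambda)=1/\lambda$, this is a valid shift. Its payoff is $1-2(t/\lambda-\Delta)_+$. Letting $t$ decrease to $1/2$ proves the lower bound.

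For the upper bound, $\mathcal D_M-\mathcal D_J/\lambda$ is a nonnegative measure of mass $1-1/\lambda$. So the empirical risk minimizer $\hat h$ and any $h\in\mathcal H$ satisfy

$$\epsilon_M(\hat h)-\epsilon_M(h)=\int(\hat h-h)(1-2f_M)\,d\mathcal D_M\le1-\frac1\lambda+\frac{\epsilon_J(\hat h)-\epsilon_J(h)+2\Delta_J}{\lambda}.$$

Here $\Delta_J/\lambda\le\Delta_c$, and the excess source error of ERM tends to zero in probability, uniformly over sources. The bound 1 is trivial. ∎

**Corollary 4.** Every shift has $y'=y$. Given $t$ and $u$, the payoff is largest when outcomes with $y=u$ have weight $\lambda$ and the others have weight $1/\lambda$. Write $r=t/(1-t)$ and $p=\pi(t)$. This largest payoff is nonpositive exactly when

$$\lambda^2r(1-p)+p\le a\quad(\text{for }u=1),\qquad\lambda^2p/r+1-p\le a\quad(\text{for }u=0). \tag{8}$$

Suppose $A\ge(1+\kappa)^2/(4\kappa)$. At $t=1$ take $p=1$, which has nonpositive payoff. For $1/2\le t<1$ take $p=\min\{1,\kappa r\}$. Using $\kappa(1+r^2)\ge r$ and $(1+\kappa)r-\kappa r^2\le A$, we obtain

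$$r(1-p)\le\kappa,\qquad r(1-p)+p\le A,\qquad p/r\le\kappa,\qquad p/r+1-p\le1 .$$

These imply (8) with $a=A+\kappa(\lambda^2-1)$ for every $\lambda$. So $(\star)$ holds.

Conversely, suppose $(\star)$ holds. Fix $\lambda>1$ and $r=(1+\kappa)/(2\kappa)\ge1$. Let $\nu$ put mass $1/(\lambda+1)$ on $t=r/(1+r)$ and the rest on $0$. On the atom at $0$ take $u=0$. This atom contributes a nonnegative payoff, and it has enough mass to make $\mathrm E\,w=1$.

The second inequality of (8) is therefore necessary at $\lambda$, and it gives $p\le\kappa r+Ar/\lambda^2$. The first is necessary for the guarantee with no shift, and it gives $A\ge r-(r-1)p$. Combining these and letting $\lambda\to\infty$ yields

$$A\ge(1+\kappa)r-\kappa r^2=\frac{(1+\kappa)^2}{4\kappa}.\qquad∎$$

## 8. Conclusions and Future Work

We determined which bounds of the form $a\,\mathrm{opt}_M+b$ a source-only learner can guarantee, over all classes of finite VC dimension, under a bounded density ratio and bounded label drift. Every attainable set of bounds is attained by applying a monotone rule to the same forecaster. When $\lambda$ is known and there is no drift, a randomized classifier has slightly more than half the worst-case excess error of ERM, and this is optimal.

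Several questions remain. Our lower bounds fix the terms that do not vanish with $m$; we have not shown that the sampling terms are optimal for each fixed $\lambda>1$. The bounds are worst-case over classes, and particular classes may allow better ones. Our forecaster is not computationally efficient as described. Finally, unlabeled target data can reveal the reweighting used in Section 6, and it would be useful to know how far such data lowers $\beta(\lambda)$.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.

Agarwal, A., & Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. arXiv:2202.05436.

Amortila, P., Cao, T., & Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

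Balakrishnan, S., Haghtalab, N., Hsu, D., Lee, B., & Zhao, E. (2025). Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., & Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning, 79*, 151–175.

Ben-David, S., & Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*.

Blanc, G. (2026). Robust learning with optimal error. arXiv:2604.02555.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Cesa-Bianchi, N., & Shamir, O. (2013). Efficient transductive online learning via randomized rounding. In *Empirical Inference*. Springer.

Dredze, M., Blitzer, J., Crammer, K., & Pereira, F. (2006). Feature design for transfer learning. *North East Student Colloquium on Artificial Intelligence*.

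Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., & Wieder, U. (2022). Omnipredictors. *ITCS*.

Hanneke, S., & Kpotufe, S. (2024). Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A, 69*, 217–232.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., & Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., & Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS, 119*(4).

Lee, D., Noarov, G., Pai, M., & Roth, A. (2022). Online minimax multiobjective optimization: Multicalibeating and other applications. *NeurIPS*.

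Mansour, Y., Mohri, M., & Rostamizadeh, A. (2009). Domain adaptation: Learning bounds and algorithms. *COLT*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability, 18*, 1269–1283.

Mathiasen, M. E., Qian, J., & Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Okoroafor, P., Kleinberg, R., & Kim, M. P. (2025). Near-optimal algorithms for omniprediction. *FOCS*.

Qiao, M., & Zhao, E. (2025). Truthfulness of decision-theoretic calibration measures. *COLT*.

Zou, L.-Y. (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.
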